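# Sharp analysis of greedy pivoting for kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel ridge regression when the kernel matrix is replaced by an approximation built from $p$ of its columns. With uniformly sampled columns, a rank nearly linear in the degrees of freedom $d$ is known to preserve predictive performance. We determine the rank needed by incomplete Cholesky decomposition with greedy pivoting, a problem left open by Bach (2013). For kernel matrices with equal leverage scores, including all translation-invariant kernels on finite abelian groups, the worst-case rank is $2^{\Theta(d)}$, up to a logarithmic factor. When the eigenvalues decay as $i^{-a}$, it is $\Theta(d^{a/(a-1)})$, already for periodic kernels on a uniform grid. Greedy pivoting can thus be exponentially worse than random sampling on data without any outliers. We also give a condition on the frequencies of the kernel under which $O(d)$ pivots suffice, and show that a greedy rule using the labels needs nearly linear rank on every instance.

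## 1 Introduction

Large kernel problems are commonly solved by keeping a few columns of the kernel matrix. Two ways of choosing them are standard. One draws them at random (Williams and Seeger, 2001). The other runs a Cholesky decomposition, pivots on the largest remaining diagonal element, and stops early (Fine and Scheinberg, 2001). With $n$ observations and $p$ columns, both cost $O(p^2n)$.

Bach (2013) showed that, for the purpose of prediction, the number of random columns is governed by the degrees of freedom of the problem. In his experiments, greedy pivoting did as well as sampling and sometimes better. He left its analysis open.

Pivoting is known to be attracted by outliers, so a comparison is only informative when all points are equally important. Translation-invariant kernels on uniform grids are the basic example. Greedy selection might be expected to be at its best there, since it avoids the redundant points that sampling produces. We show that it can instead remain in one half of the data for exponentially many steps, and we determine how long this can last.

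Our results are as follows:

- In Section 4.2, we show that when all leverage scores are equal, the worst-case number of pivots needed to match the full kernel matrix is $2^{\Theta(d)}$, up to a logarithmic factor. The upper bound does not depend on $n$.
- In Section 4.3, we obtain the exact exponent for polynomial eigenvalue decays. The lower bound holds for circulant matrices and for every way of breaking ties. We also identify a property of smoothing splines that makes pivoting efficient for them.
- In Section 4.4, we show that pivoting on the gradient of the regression objective gives rank nearly linear in $d$ for every kernel matrix, without randomization.

## 2 Kernel ridge regression

### 2.1 Fixed design set-up

Let $K\in\mathbb R^{n\times n}$ be positive semi-definite. We observe $y=z+\varepsilon$, where $z$ is deterministic and $\varepsilon$ has zero mean and covariance $\sigma^2I$. For $\lambda>0$ and $L\succcurlyeq0$, let $\hat z_L=L(L+n\lambda I)^{-1}y$. If $L$ does not depend on $y$, the in-sample prediction error is

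$$
\mathrm{risk}(L)=\tfrac1n\mathbb E\|\hat z_L-z\|^2=\underbrace{n\lambda^2\|(L+n\lambda I)^{-1}z\|^2}_{\mathrm{bias}(L)}+\tfrac{\sigma^2}{n}\operatorname{tr}L^2(L+n\lambda I)^{-2}.
$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$, and let $R^2=\max_iK_{ii}$. For $\gamma>0$, define

$$
d(\gamma)=n\max_i\,[K(K+n\gamma I)^{-1}]_{ii},\qquad \Gamma(\gamma)=\sum_i\log(1+\mu_i/\gamma).
$$

Then $\sum_i\mu_i/(\mu_i+\gamma)\le d(\gamma)\le R^2/\gamma$. The number $d=d(\lambda)$ is the *maximal marginal degrees of freedom* of Bach (2013). His Theorem 1 states that

$$
p\ge\Big(\frac{32d}{\delta}+2\Big)\log\frac{nR^2}{\delta\lambda}\tag{1}
$$

uniformly sampled columns give an expected risk of at most $(1+4\delta)\,\mathrm{risk}(K)$.

We call $K$ *homogeneous* if $h(K)$ has constant diagonal for every function $h$. Equivalently, for each $\gamma$, the leverage scores $[K(K+n\gamma I)^{-1}]_{ii}$ do not depend on $i$. In that case $d=\operatorname{tr}K(K+n\lambda I)^{-1}$.

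We call $K$ *translation-invariant* if it is indexed by a finite abelian group and $K_{xx'}$ depends only on $x-x'$. Such matrices are homogeneous. They include the circulant matrices, which arise from periodic kernels on a uniform grid of $[0,1]$.

### 2.2 Related work

**Random selection of columns.** Eq. (1) has been extended to leverage score sampling (Alaoui and Mahoney, 2015; Musco and Musco, 2017) and to random designs (Rudi et al., 2015). Randomly pivoted Cholesky samples pivots in proportion to the residual diagonal. It has trace-norm guarantees (Chen et al., 2025) and operator-norm guarantees in terms of the degrees of freedom (Epperly, 2026). These analyses rely on randomness and do not cover the greedy rule.

**Analysis of greedy pivoting.** Harbrecht et al. (2012) treat sufficiently fast exponential eigenvalue decays. Santin and Haasdonk (2017), building on Binev et al. (2011) and DeVore et al. (2013), bound the largest residual diagonal element through Kolmogorov widths. For Sobolev kernels, they also show that the selected points are well distributed; see also Wenzel et al. (2021). Chen et al. (2025) exhibit the sensitivity to outliers.

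Prediction depends on the operator norm of the residual, which, after division by $n$, may be much smaller than its diagonal. We know of no earlier result showing that the greedy rule loses more than a logarithmic factor in this norm on homogeneous matrices.

**Selection using the labels.** Greedy rules that use $y$ were proposed by Smola and Bartlett (2001), Vincent and Bengio (2002), and Bach and Jordan (2005). The rule in Section 4.4 is a form of orthogonal matching pursuit, and our contribution there is the bound in terms of $d$. Its proof uses the fact that few pivots in *any* sequence can be large, an idea also found in Wenzel et al. (2023) and Li and Siegel (2024).

## 3 Approximation from greedily chosen columns

For a set $J$ of indices, the Nyström approximation is $L=K(\cdot,J)K(J,J)^\dagger K(J,\cdot)$. It can be built one column at a time. Start from $E_0=K$ and, given a pivot $j$ with $(E_t)_{jj}>0$, set

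$$
u_t=E_te_j/\sqrt{(E_t)_{jj}},\qquad E_{t+1}=E_t-u_tu_t^\top,\qquad L_{t+1}=K-E_{t+1}.
$$

*Greedy pivoting* takes $j$ maximizing $(E_t)_{jj}$. If $E_t=0$, it stops and $L_p=K$ for all $p\ge t$. Our upper bounds hold for every way of breaking ties.

If $K$ is a Gram matrix of feature vectors, then $(E_t)_{ii}$ is the squared distance from the $i$-th vector to the span of the pivots. It is also the conditional variance at $i$, given the values at the pivots, of a Gaussian vector with covariance $K$. We call it the *residual* at $i$. The three quantities

$$
r_p=\tfrac1n\|E_p\|_{\rm op}\ \le\ T_p=\tfrac1n\operatorname{tr}E_p\ \le\ v_p=\max_i(E_p)_{ii}
$$

are non-increasing in $p$. Two lemmas, proved in Appendix A, connect the pivots to prediction. The first claim below follows Musco and Musco (2017).

**Lemma 1.** *We have $\mathrm{risk}(L_p)\le(1+r_p/\lambda)^2\,\mathrm{risk}(K)$. If $z=K^{1/2}w$ with $\|w\|\le1$, then $\mathrm{risk}(L_p)\le\max\{\lambda,r_p\}+\sigma^2d/n$.*

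**Lemma 2 (Aliasing).** *Let $z,z'$ be orthogonal eigenvectors of $K/n$, of squared norm $n$, with eigenvalues $0<\mu\le\mu'$. Assume that $z=z'$ on $J$, or that $z=-z'$ on $J$. Then every $f$ in the span of the columns indexed by $J$ satisfies $\frac1n\|f-z\|^2\ge\frac12$.*

Lower bounds obtained from Lemma 2 apply to every predictor built on the selected columns, however it is fitted or regularized.

## 4 Fixed design analysis of greedy pivoting

### 4.1 Arbitrary kernel matrices

A log-determinant argument, of a kind familiar from Gaussian process bandits (Srinivas et al., 2010), gives a first bound. The proof is in Appendix A.

**Proposition 3.** *For every $K$ and $\gamma>0$, greedy pivoting has $v_p\le e\gamma\, d(\gamma)$ as soon as $p\ge\Gamma(\gamma)$. In particular, if $d(\gamma)\le A\gamma^{-1/a}$ for all $\gamma$, with $a>1$, then*

$$
r_p\le v_p\le eA\,(aA/p)^{a-1}.\tag{2}
$$

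**No bound in terms of $d$ alone.** Let $K$ be block-diagonal with blocks $2I$ and $\mathbf 1\mathbf 1^\top$, each of size $n/2$. Then $d\le2/\lambda$, but the first $n/2$ pivots all fall in the first block. Nothing is learned on the second. This is the outlier effect, which homogeneity excludes.

**Optimality among deterministic rules.** No deterministic rule that sees only the diagonal and its chosen columns improves the order of Eq. (2). Split the points into $2p$ equal groups, with kernel value $p^{1-a}$ within groups and zero across them. Run the rule for $p$ steps, then merge all the groups it has not visited. The rule makes the same choices on the merged matrix. For that matrix, $d(\gamma)\le\min\{2p,p^{1-a}/\gamma\}\le2\gamma^{-1/a}$ and $r_p\ge p^{1-a}/2$.

### 4.2 Predictive performance on homogeneous matrices

The next two theorems are our main result. They show that, for greedy pivoting, the factor $d/\delta$ of Eq. (1) moves into an exponent.

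**Theorem 4 (Performance of greedy pivoting).** *Let $K$ be homogeneous, $z\in\mathbb R^n$, $\lambda>0$ and $\delta\in(0,1)$. If*

$$
p\ge4\,e^{40d/\delta}\log\Big(e+\frac{R^2}{\delta\lambda}\Big),
$$

*then $r_p\le\delta\lambda$ and $\mathrm{risk}(L_p)\le(1+3\delta)\,\mathrm{risk}(K)$.*

**Proof sketch.** Every pivot has residual at least $T_p$, which bounds the volume spanned by the pivots from below. Homogeneity bounds this volume from above, under any reweighting of the eigenvalues. A suitable reweighting shows that $r_p$ is at most the spectral mass located near the scale $T_p/p$. Doubling $p$ at least halves this scale, so each doubling draws on new mass. Only $O(\lambda d)$ mass is available, which allows $O(d/\delta)$ doublings. See Appendix B. ∎

**Theorem 5 (Exponential lower bound).** *For every $M\ge1$, there exist a translation-invariant matrix $K$ of size $n\in[4^M,24\cdot12^M]$, an ordering of the points, and a vector $z$ with $\frac1n\|z\|^2=1$, such that:*

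*(a) for every $\lambda>0$, we have $d\le(M+1)/\lambda$ and $\mathrm{risk}(K)\le(32\lambda)^2+\sigma^2d/n$;*

*(b) when ties go to the smallest index, every $f$ in the span of the first $4^M$ greedy columns satisfies $\frac1n\|f-z\|^2\ge\frac12$.*

**Proof sketch.** The feature space has $M+1$ blocks of equal weight and geometrically increasing dimension. Half of the points use one coordinate vector in each block. The other half use vectors spread evenly over all coordinates. Among the first half, there is always a point whose component in the unfinished blocks is orthogonal to all previous pivots. Every point of the second half has already lost a constant amount of variance in these blocks. This loss conceals an eigenvalue of constant size, which can only be detected by visiting both halves. See Appendix C. ∎

**Size of the separation.** Fix a small $\lambda$ and let $M$ grow. Then $d=O(\log n)$, and by Eq. (1), $O(\log^2n)$ random columns give a small risk. Greedy pivoting has risk at least $1/2$ after $\sqrt{n/24}$ columns.

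**Dependence on $\delta$.** The same matrices show that the exponent $d/\delta$ is tight up to a constant. For $\sigma=0$, $\lambda\ge1$ and $\delta=1/(60\lambda)$, we have $d/\delta\le60(M+1)$, while $\mathrm{risk}(L_p)>(1+3\delta)\,\mathrm{risk}(K)$ for all $p\le4^M$ (Appendix C).

**The role of ties.** Ties are unavoidable for homogeneous matrices, starting with the first step. To remove them, replace $K$ by $DKD$, where $D$ is diagonal, strictly decreasing, and arbitrarily close to the identity. The residual matrices become $DE_tD$, so the pivots in Theorem 5 become the only possible ones. All other quantities change arbitrarily little. Theorem 6 below covers all tie-breaking rules under exact translation invariance.

### 4.3 Polynomial decays of eigenvalues

We now assume $\mu_i=\Theta(i^{-a})$ with $a>1$; in the notation of Bach (2013), $a=2\beta$. For homogeneous $K$ and $n^{-a}\le\lambda\le1$, we then have $d=\Theta(\lambda^{-1/a})$. The best rank-$p$ approximation has $r_p=O(p^{-a})$, whereas Eq. (2) gives only $O(p^{1-a})$. The lost factor $p$ cannot be recovered.

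**Theorem 6 (Periodic kernels on a uniform grid).** *For every $a>1$, there exist a prime $q$ and constants $c,c_1,c_2>0$ with the following property. For every $n=2q^M$, $M\ge1$, and every $1\le p\le n/2$, there is a circulant matrix $K$ such that:*

*(a) $c_1i^{-a}\le\mu_i\le c_2i^{-a}$ for all $i$, and $\mathbf 1$ is an eigenvector of $K/n$ with eigenvalue $c\,p^{1-a}$;*

*(b) however ties are broken, the first $p$ greedy pivots all have the same parity, and every $f$ in the span of their columns satisfies $\frac1n\|f-\mathbf 1\|^2\ge\frac12$.*

**Proof sketch.** On the even points we use a hierarchical kernel, for which pivoting fills a tree level by level. The odd points carry a copy of the same process, with Fourier coefficients multiplied by Legendre symbols. On the even points, errors from different levels of the tree add up at the best candidate. The signs cancel this effect on the odd points, whose residuals stay smaller by an amount of order $p^{1-a}$. See Appendix D. ∎

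**Required rank.** Take $z=\mathbf 1$ and any $p\le n/2$ with $c\,p^{1-a}\ge10\lambda$. The full matrix has bias at most $0.01$, and the greedy approximation has risk at least $1/2$. Together with Eq. (2) and Lemma 1, this shows that for fixed $\delta$ the worst-case rank is $\Theta(\min\{n,d^{a/(a-1)}\})$. Letting $a$ tend to $1$, no polynomial in $d$ suffices for circulant matrices, whatever the tie-breaking rule.

**Consequences for learning rates.** Over the unit ball $\{K^{1/2}w:\|w\|\le1\}$, the choice $\lambda=n^{-a/(a+1)}$ gives the usual rate $n^{-a/(a+1)}$, with $d=\Theta(n^{1/(a+1)})$. After $p\le n/2$ greedy pivots, Lemma 1 gives a risk of $O(p^{1-a}+n^{-a/(a+1)})$. Theorem 6, with $z=\sqrt{cp^{1-a}}\,\mathbf 1$, shows that the first term is necessary. Keeping the rate therefore takes $\Theta(\min\{n,n^{a/(a^2-1)}\})$ pivots in the worst case.

For $a=2$, this is $n^{2/3}$, against about $n^{1/3}$ random columns. For $a\le(1+\sqrt5)/2$, it is a constant fraction of all the columns.

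The next result explains why such behavior is not observed with splines. For translation-invariant $K$, write $\mu_\chi$ for the eigenvalue of $K/n$ attached to the character $\chi$.

**Theorem 7 (A condition on the frequencies).** *Let $K$ be translation-invariant and invertible. Assume that, for some $\kappa$ and all characters $\chi,\psi$,*

$$
\mu_{\chi\psi}^{-1}\le\kappa\,(\mu_\chi^{-1}+\mu_\psi^{-1}).\tag{3}
$$

*Then any sequence of pivots satisfies $r_p\cdot\#\{i:\mu_i\ge r_p\}\le2\kappa v_p$. If moreover $\mu_i=\Theta(i^{-a})$, greedy pivoting has $r_p=O(p^{-a})$, so $O(d)$ pivots suffice for fixed $\delta$.*

The proof is in Appendix E. Eq. (3) says that a product of two low frequencies is again a low frequency. It holds for periodic splines with a constant term, where the frequency $m$ has eigenvalue $\Theta((1+|m|)^{-a})$. In that case the conclusion agrees with the known results for Sobolev kernels cited in Section 2.2.

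Theorems 6 and 7 concern matrices with the same eigenvalue decay and, up to constants, the same leverage scores. These quantities therefore do not determine the behavior of pivoting. Table 1 summarizes the results.

| Kernel matrices | Uniform sampling | Greedy pivoting |
|---|---|---|
| arbitrary | $\tilde O(d)$ | at least $n/2$, even for $d=O(1)$ |
| homogeneous | $\tilde O(d)$ | $2^{\Theta(d)}$, up to a logarithm |
| homogeneous, $\mu_i=\Theta(i^{-a})$ | $\tilde O(d)$ | $\Theta(\min\{n,d^{a/(a-1)}\})$ |
| translation-invariant, same decay, Eq. (3) | $\tilde O(d)$ | $O(d)$ |

*Table 1: Worst-case number of columns needed to match the risk of the full matrix within a fixed factor. The notation $\tilde O$ hides the logarithm in Eq. (1).*

### 4.4 Pivoting with the labels

The failures above come from the criterion, and a different greedy criterion avoids them. At step $t$, compute

$$
\alpha_t=(L_t+n\lambda I)^{-1}y,\qquad g_t=(K-L_t)\alpha_t,
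$$

and pivot on an index maximizing $|(g_t)_j|$. Stop if $g_t=0$. Up to a constant factor, $g_t$ contains the values at the data points of the gradient of the ridge objective at the current predictor. After $p$ steps, return the matrix $L=L_t$, $t<p$, for which $\|g_t\|$ is smallest.

**Theorem 8 (Gradient pivoting).** *Let $K$ be any positive semi-definite matrix, $z\in\mathbb R^n$, $\lambda>0$ and $\delta\in(0,1)$. If $p\ge62\,d\log(1+R^2/\lambda)+17d/\delta+2$, then*

$$
\tfrac1n\mathbb E\|\hat z_L-\hat z_K\|^2\le\delta\Big[\mathrm{bias}(K)+\tfrac{\sigma^2}{n}\operatorname{tr}K(K+n\lambda I)^{-1}\Big].
$$

The proof is in Appendix F. The bracket is of the order of $\mathrm{risk}(K)$ whenever $\operatorname{tr}K(K+n\lambda I)^{-1}$ and $\operatorname{tr}K^2(K+n\lambda I)^{-2}$ are comparable, as they are in Section 4.3. Each step requires a product with $K$. The theorem therefore controls the size of the predictor, but does not give sub-quadratic training time.

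## 5 Conclusion

We have determined the worst-case number of greedy pivots needed for kernel ridge regression. Equal leverage scores are enough for a bound independent of $n$, but this bound is exponential in the degrees of freedom. Polynomial eigenvalue decay reduces it to a power larger than one. A linear bound follows from additional structure in the frequencies, and a nearly linear one from using the labels.

The kernels in our lower bounds are constructed for the purpose and depend on $n$. It remains open whether exact greedy pivoting loses a polynomial factor for standard kernels that violate Eq. (3), such as tensor-product splines. Random designs and other losses are also left open.

## Appendix A. Preliminary results

**Proof of Lemma 1.** The identity

$$
(L_p+n\lambda I)^{-1}=[I+(L_p+n\lambda I)^{-1}E_p](K+n\lambda I)^{-1}
$$

gives $\mathrm{bias}(L_p)\le(1+r_p/\lambda)^2\mathrm{bias}(K)$. The variance is increasing in each eigenvalue, and $L_p\preccurlyeq K$. It is therefore at most that of $K$, which is at most $\sigma^2d/n$.

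For the second claim, use $\mathrm{bias}(L_p)\le\lambda z^\top(L_p+n\lambda I)^{-1}z$ and $K\preccurlyeq\max\{1,r_p/\lambda\}(L_p+n\lambda I)$. ∎

**Proof of Lemma 2.** Write $f=K\alpha$ with $\alpha$ supported on $J$, and let $x=z^\top f/n=\mu z^\top\alpha$. Then $|z'^\top f|/n=\mu'|z^\top\alpha|\ge|x|$. Hence $\frac1n\|f-z\|^2\ge(1-x)^2+x^2\ge\frac12$. ∎

**Lemma 9 (Few pivots are large).** *In any sequence of pivots, at most $\Gamma(\gamma)$ steps have $(E_t)_{jj}>e\gamma\, d(\gamma)$.*

**Proof.** By the matrix determinant lemma,

$$
\frac{\det(E_{t+1}+n\gamma I)}{\det(E_t+n\gamma I)}=1-u_t^\top(E_t+n\gamma I)^{-1}u_t=\frac{n\gamma\,[E_t(E_t+n\gamma I)^{-1}]_{jj}}{(E_t)_{jj}}\le\frac{\gamma\, d(\gamma)}{(E_t)_{jj}}.
$$

The inequality uses $E_t\preccurlyeq K$ and the operator monotonicity of $x\mapsto x/(x+n\gamma)$. The quantity $\log\det(I+E_t/n\gamma)$ starts at $\Gamma(\gamma)$ and is non-negative and non-increasing. It drops by more than $1$ at each of the steps considered. ∎

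**Proof of Proposition 3.** If $v_p>e\gamma d(\gamma)$, the first $p+1$ greedy pivots all exceed this value. This contradicts Lemma 9 when $p\ge\Gamma(\gamma)$. Under the decay assumption,

$$
\Gamma(\gamma)=\int_\gamma^\infty\sum_i\frac{\mu_i}{\mu_i+s}\,\frac{ds}{s}\le aA\gamma^{-1/a}.
$$

Taking $\gamma=(aA/p)^a$ gives Eq. (2). ∎

## Appendix B. Proof of Theorem 4

### B.1 A bound at one scale

Let $\omega(y)=2y^2$ for $y\le1$, and $\omega(y)=1+\log y$ for $y>1$.

**Lemma 10.** *Let $K$ be homogeneous, with $T_p>0$ and $p\ge1$. Set $\gamma_p=T_p/p$. Then*

$$
r_p\le\gamma_p+\gamma_p\sum_i\omega(\mu_i/\gamma_p)\qquad\text{and}\qquad p\le5\,\Gamma(\gamma_p).
$$

**Proof.** Discard the zero eigenvalues and write $K=\Phi\Phi^\top$, with $\frac1n\Phi^\top\Phi=D=\operatorname{Diag}(\mu_i)$. Let $J$ be the set of pivots. Let the $p$ columns of $Q$ be an orthonormal basis of the span of the rows $\Phi_J$. Set

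$$
x_i=(QQ^\top)_{ii}\in[0,1],\qquad y_i=\mu_i/\gamma_p .
$$

The matrix $E_p/n$ has the same non-zero eigenvalues as $F=D^{1/2}(I-QQ^\top)D^{1/2}$. Taking traces,

$$
p=\sum_iy_i(1-x_i).\tag{4}
$$

The determinant of $K(J,J)$ is the product of the residuals of the successive pivots. Each of them is at least $v_p\ge T_p$, so $\det K(J,J)\ge T_p^{\,p}$.

Let $W=\operatorname{Diag}(w_i)$, with $w_i=1/y_i$ if $y_i>1$ and $w_i=e^{y_i}$ otherwise. The matrix $\Phi W\Phi^\top$ is a function of $K$. By homogeneity, all its diagonal elements equal $\sum_i\mu_iw_i$. Hadamard's inequality then gives

$$
\Big(\sum_i\mu_iw_i\Big)^p\ge\det(\Phi_JW\Phi_J^\top)=\det K(J,J)\,\det(Q^\top WQ)\ge T_p^{\,p}\exp\Big(\sum_ix_i\log w_i\Big).
$$

For the last step, rotate the columns of $Q$ so that $Q^\top WQ$ is diagonal, and apply the concavity of the logarithm to each diagonal element.

Take logarithms and use $\log s\le s-1$:

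$$
\sum_ix_i\log w_i\le p\log\frac{\sum_iy_iw_i}{p}\le\sum_iy_iw_i-p .
$$

Substituting Eq. (4),

$$
\sum_i\big[y_i(1-x_i)+x_i\log w_i-y_iw_i\big]\le0 .
$$

For $y_i\le1$, the summand equals $-y_i(e^{y_i}-1)\ge-2y_i^2$. For $y_i>1$, it is at least $y_i(1-x_i)-\log y_i-1$. Therefore

$$
\sum_{y_i>1}y_i(1-x_i)\le\sum_i\omega(y_i).\tag{5}
$$

Split $F$ into two blocks, according to whether $y_i>1$. Since $F\succcurlyeq0$, its norm is at most the sum of the norms of its diagonal blocks. The first is bounded by its trace, hence by $\gamma_p\sum_i\omega(y_i)$. The second is at most $\gamma_p$. This proves the first claim.

By Eqs. (4) and (5),

$$
p\le\sum_{y_i>1}(1+\log y_i)+3\sum_{y_i\le1}y_i\le5\sum_i\log(1+y_i),
$$

which is the second claim. ∎

### B.2 Summing over scales

Fix $\gamma>0$ and an integer $k\ge0$. Let $p_s=2^s(\lfloor5\Gamma(\gamma)\rfloor+1)$ for $0\le s\le k$. We show that

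$$
(k+1)\,r_{p_k}\le2\gamma+12\gamma\,\Gamma(\gamma).\tag{6}
$$

We may assume $T_{p_k}>0$. Write $b_s=\gamma_{p_s}$. The second claim of Lemma 10 gives $b_0<\gamma$. Since $T_p$ is non-increasing, $b_{s+1}\le b_s/2$. In particular, $\sum_sb_s\le2\gamma$.

Fix an eigenvalue $\mu>0$, let $m=\min\{\mu,\gamma\}$, and consider $\sum_sb_s\,\omega(\mu/b_s)$.

- Terms with $b_s\ge\mu$ occur only if $\mu<\gamma$. They equal $2\mu^2/b_s$ and sum to at most $4\mu$.
- The other terms have $b_s<m$. The function $b\mapsto b(1+\log(\mu/b))$ is increasing on $(0,\mu]$, so they sum to at most
$$\sum_{h\ge0}m2^{-h}\big(1+\log(\mu/m)+h\log2\big)\le m\big(4+2\log(\mu/m)\big).$$

The total is at most $8\mu$ if $\mu\le\gamma$, and at most $\gamma(4+2\log(\mu/\gamma))$ otherwise. Both are at most $12\gamma\log(1+\mu/\gamma)$. Summing the first claim of Lemma 10 over $s$, and using $r_{p_s}\ge r_{p_k}$, gives Eq. (6).

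Now take $\ell=\log(e+R^2/\delta\lambda)$ and $\gamma=\delta\lambda/\ell$. Since $\mu_i\le R^2$, we have $\log(1+\mu_i/\gamma)\le\ell+\log\ell\le2\ell$. Hence

$$
\gamma\log(1+\mu_i/\gamma)\le\min\{\mu_i,2\lambda\}\le\frac{3\lambda\mu_i}{\mu_i+\lambda},
$$

and so $\gamma\Gamma(\gamma)\le3\lambda d$. With $k=\lceil1+36d/\delta\rceil$, Eq. (6) gives $r_{p_k}\le\delta\lambda$. Moreover,

$$
p_k\le4\cdot2^{36d/\delta}(1+15\ell d/\delta)\le4\ell\, e^{40d/\delta}.
$$

Lemma 1 and $(1+\delta)^2\le1+3\delta$ complete the proof. ∎

## Appendix C. Proof of Theorem 5

**The kernel.** Let $m=\operatorname{lcm}(1,\dots,M+1)$, so that $M<m\le3^{M+1}$ (Hanson, 1972). The points are the elements

$$
x=(u,\theta,\rho,\tau)\in(\mathbb Z_2^2)^M\times\mathbb Z_m\times\mathbb Z_4\times\mathbb Z_2 .
$$

Thus $n=8m4^M$.

Let $S=I-\frac12\mathbf 1\mathbf 1^\top$, a matrix indexed by $\mathbb Z_2^2$, and let $S_j=S^{\otimes j}$. The matrix $S_j$ is symmetric, orthogonal and translation-invariant, with entries $\pm2^{-j}$. Its columns and the canonical basis form a classical pair of mutually unbiased bases. Define unit vectors

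$$
b_0(x)=\tfrac14\big(\sqrt{15},\,(-1)^\tau\big)\in\mathbb C^2,\qquad b_j(x)=S_j^{\,\tau}e_{(u_1,\dots,u_j)}\in\mathbb C^{4^j}\quad(1\le j\le M).
$$

With $\mathrm i^2=-1$, set

$$
\phi(x)=\mathrm i^{\rho}\bigoplus_{j=0}^Me^{2\pi\mathrm ij\theta/m}\,b_j(x),\qquad K_{xx'}=\operatorname{Re}\langle\phi(x),\phi(x')\rangle .
$$

We view the feature space as a real Euclidean space. Since $S_j^2=I$, the matrix $K$ is translation-invariant. Its diagonal is $M+1$, so $d\le(M+1)/\lambda$.

**The target.** Let $z'(x)=\sqrt2\operatorname{Re}\mathrm i^\rho$ and $z(x)=(-1)^\tau z'(x)$. These vectors are orthogonal, have squared norm $n$, and agree on $\{\tau=0\}$.

Averaging over $\theta$ shows that the blocks $j\ge1$ contribute nothing to $Kz$ or $Kz'$. Block $0$ has kernel

$$
\cos\big(\tfrac\pi2(\rho-\rho')\big)\big(\tfrac{15}{16}+\tfrac1{16}(-1)^{\tau-\tau'}\big).
$$

So $z$ and $z'$ are eigenvectors of $K/n$, with eigenvalues $1/32$ and $15/32$. Hence $\mathrm{bias}(K)=\lambda^2/(\lambda+1/32)^2$, which proves (a).

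**The run.** For $0\le s<4^M$, call block $j$ *active* if $4^j>s$. The active blocks are $N_s\ge1$ consecutive integers. Identify $\mathbb Z_2^2$ with $\{0,1,2,3\}$, and let $u(s)$ be the base-4 digits of $s$, least significant first. *Packet $s$* consists of the $2N_s$ points with

$$
u=u(s),\qquad\tau=0,\qquad\rho\in\{0,1\},\qquad\theta\in\tfrac m{N_s}\{0,\dots,N_s-1\}.
$$

Order the data by listing the packets first, in increasing order of $s$. We prove by induction that greedy pivoting follows this order, and that after $s\ge1$ packets the real span of the pivots is

$$
V_s=\mathbb C\,(\sqrt{15},1)\ \oplus\ \bigoplus_{j=1}^M\operatorname{span}_{\mathbb C}\big\{e_{(u_1(s'),\dots,u_j(s'))}:s'<s\big\}.
$$

Set $V_0=\{0\}$. The space $V_s$ contains $\min\{s,4^j\}$ complex coordinates of block $j\ge1$.

Consider the points of packet $s$. Their inactive components lie in $V_s$. In each active block, they all lie on one complex line orthogonal to $V_s$. In the coordinates given by these lines, their components orthogonal to $V_s$ are

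$$
\mathrm i^\rho\big(e^{2\pi\mathrm ijk/N_s}\big)_{j\text{ active}},\qquad \rho\in\{0,1\},\quad0\le k<N_s .
$$

These vectors form a real orthogonal basis of $\mathbb C^{N_s}$, and have squared norm $N_s$. So each point of the packet keeps residual $N_s$ until it is chosen, and the whole packet extends $V_s$ to $V_{s+1}$.

It remains to check that no point has a larger residual. For $s=0$ this holds because $N_0=M+1$. Let $s\ge1$.

- A point with $\tau=0$ has all its inactive components in $V_s$. Its residual is at most $N_s$.
- A point with $\tau=1$ is at squared distance $1-(7/8)^2=15/64$ from $V_s$ in block $0$. The squared distance is $0$ in the other inactive blocks, and $1-s/4^j$ in an active block $j$. The smallest active $j$ has $s/4^j\ge1/4$. The residual is thus at most $N_s-\frac14+\frac{15}{64}<N_s$.

This completes the induction. At least the first $4^M$ pivots have $\tau=0$, and Lemma 2 gives (b). ∎

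**Dependence on $\delta$.** The vector $\frac1n\sum_xz(x)\phi(x)$ has squared norm $1/32$ and lies along the second coordinate of block $0$. Projecting it on any $V_s$ keeps at most $1/16$ of this squared norm. Hence $z^\top L_pz/n^2\le1/512$ for $p\le4^M$. By the Cauchy–Schwarz inequality,

$$
\mathrm{bias}(L_p)^{1/2}\ge1-\tfrac1nz^\top L_p(L_p+n\lambda I)^{-1}z\ge1-\tfrac1{512\lambda}.
$$

For $\lambda\ge1$ and $\delta=1/(60\lambda)$, the ratio $\mathrm{bias}(L_p)/\mathrm{bias}(K)$ is therefore at least

$$
\big(1-\tfrac1{512\lambda}\big)^2\big(1+\tfrac1{32\lambda}\big)^2\ge1+\tfrac1{18\lambda}>1+3\delta .
$$

## Appendix D. Proof of Theorem 6

### D.1 An unperturbed kernel

Fix a prime $q\equiv1\pmod4$ such that $q\ge64$ and $\vartheta=q^{1-a}\le1/8$. Let $H=\mathbb Z_{q^M}$, and identify $\mathbb Z_n$ with $H\times\mathbb Z_2$. The second coordinate is the parity.

Set $w_1=q$ and $w_l=\vartheta^{l-1}$ for $2\le l\le M$. Define

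$$
t_l=\sum_{k=l}^Mw_k,\qquad m_l=\sum_{k=l}^Mw_kq^{l-k},
$$

with empty sums equal to zero. For $1\le l\le M$,

$$
w_l\le m_l\le t_l\le\tfrac87w_l,\qquad t_{l+1}\le\tfrac17w_l,\qquad m_l=w_l+m_{l+1}/q .
$$

For $h\in H$, let

$$
A(h)=\sum_{l=1}^Mw_l\,1_{\{q^l\mid h\}}=\sum_\chi\nu_\chi\chi(h),
$$

where the second sum runs over the characters of $H$. Here $\nu_\chi=m_l/q^l$ if $\chi$ has order $q^l$ with $l\ge1$, and $\nu_\chi=m_1/q$ if $\chi$ is trivial.

A character of order $q^l$ has the form $h\mapsto e^{2\pi\mathrm ikh/q^l}$ with $q\nmid k$. Let $s_\chi$ be the Legendre symbol of $k$ modulo $q$, and let $s_\chi=-1$ for the trivial character. Set

$$
B(h)=\sum_\chi s_\chi\nu_\chi\chi(h).
$$

Since $q\equiv1\pmod 4$, the function $B$ is real and even. We use two facts.

**(F1)** For each $l\ge1$, the signs $s_\chi$ of the characters of order $q^l$ sum to zero.

**(F2)** The characters of order $q^l$ contribute $\pm m_l/\sqrt q$ to $B(h)$ if $q^{l-1}\mid h$ and $q^l\nmid h$. Otherwise they contribute zero.

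To see (F2), write $k=k_0+qk_1$. The sum over $k_1$ gives $q^{l-1}1_{\{q^{l-1}\mid h\}}$. The sum over $k_0$ is then a quadratic Gauss sum, equal to $0$ if $q^l\mid h$ and to $\pm\sqrt q$ otherwise.

Let $K^0$ be the circulant matrix given by $A$ on pairs of equal parity and by $B$ on the other pairs. It is the Gram matrix of the features $(\sqrt{\nu_\chi}\,\chi(x))_\chi$ for even points and $(s_\chi\sqrt{\nu_\chi}\,\chi(x))_\chi$ for odd points.

### D.2 Residuals along a run

Let $0\le l<M$ and $1\le j<q$. A set $J$ of even points is *in stage $(l,j)$* if:

- its points lie in distinct classes modulo $q^{l+1}$;
- every class modulo $q^l$ contains $j$ or $j+1$ of them, and at least one class contains $j$.

An even point is *admissible* if its class modulo $q^l$ contains $j$ points of $J$ and its class modulo $q^{l+1}$ contains none.

A single even point is in stage $(0,1)$. Adding an admissible point leads to stage $(l,j)$, $(l,j+1)$ or $(l+1,1)$, unless it exhausts the even points. In stage $(l,j)$, we have $|J|\ge q^l$.

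**Lemma 11.** *Let $J$ be in stage $(l,j)$. Write $t=t_{l+1}$, $w_0=0$, and*

$$
V=t+\frac{w_l\,(t/j)}{w_l+t/j}.
$$

*For $K^0$, admissible points have residual at least $V$, other even points have residual less than $V$, and odd points have residual at most $V-\vartheta^l/(5q)$.*

**Proof.** We use conditional variances. On the even points, the process is a sum of independent increments, one of variance $w_k$ for each class modulo $q^k$.

*Admissible points.* Conditioning further on all increments of levels below $l$ can only decrease the variance. After this, only the $j$ pivots in the same class modulo $q^l$ are informative. They observe the level-$l$ increment with independent errors of variance $t$, and they are independent of the deeper increments of the point. The resulting variance is $V$.

*Other even points.* If the point shares its class modulo $q^{l+1}$ with a pivot, predict it by that pivot. The squared error is at most $2t_{l+2}<t$. Otherwise its class modulo $q^l$ contains $j+1$ pivots, which forces $l\ge1$. Predict it by their average. The squared error is $t+t/(j+1)$, which is less than $V$ because $t<w_l$.

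*Odd points, $l=0$.* By (F2), the covariance with any pivot is $-m_1/q$ or $-m_1/q\pm m_k/\sqrt q$ for a single $k$. We have $m_1/q\ge1$ and $m_1/\sqrt q\ge8m_1/q$, while $m_k/\sqrt q\le1/2$ for $k\ge2$. The covariance thus has magnitude at least $1/2$. The residual is at most $t_1-1/(4t_1)\le V-1/(5q)$.

*Odd points, $l\ge1$.* Put $b=m_{l+1}/q$ and $N=t/j-b>0$. In each class $C$ modulo $q^l$, let $Y_C$ be the average of the process over $j$ of its pivots. We condition only on these averages. In what follows, sums over $\chi$ run over the $q^l$ characters of order at most $q^l$. With $\xi=N/q^l$,

$$
\operatorname{cov}(Y_C,Y_{C'})=\sum_{k\le l}w_k1_{\{q^k\mid C-C'\}}+\frac tj1_{\{C=C'\}}=\sum_\chi(\nu_\chi+\xi)\chi(C-C').
$$

Let $x$ be an odd point. By (F2), characters of order larger than $q^l$ affect only its covariance with $Y_C$ for the class $C$ of $x$. Their effect has magnitude at most $m_{l+1}/\sqrt q=b\sqrt q$. The covariance of the value at $x$ with $Y_C$ is therefore

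$$
\sum_\chi(s_\chi\nu_\chi+\zeta)\chi(x-C),\qquad\text{for some }\zeta\text{ with }|\zeta|\le b\sqrt q/q^l\le b/8 .
$$

The variance explained by the averages is

$$
\sum_\chi\frac{(s_\chi\nu_\chi+\zeta)^2}{\nu_\chi+\xi}\ge\sum_\chi\frac{\nu_\chi^2}{\nu_\chi+\xi}-2|\zeta|,
$$

because, by (F1), only the trivial character contributes to the term linear in $\zeta$. The total variance is $\sum_\chi\nu_\chi+t-b$. So the residual is at most

$$
t-\tfrac34b+\sum_\chi\frac{\nu_\chi\xi}{\nu_\chi+\xi}.\tag{7}
$$

Let $f=m_lN/(m_l+N)$. The characters of order $q^l$ contribute $(1-1/q)f$ to the last sum, and the others contribute at most $N/q$. The sum is thus at most $f+(N-f)/q$.

The pair $(m_l,N)=(w_l+b,\ t/j-b)$ has the same sum as $(w_l,t/j)$. It has a smaller product, since $w_l\ge t/j$. Hence $f\le V-t$. Also,

$$
N-f=\frac{N^2}{m_l+N}\le\frac{t^2}{w_l}\le\frac8{49}w_{l+1}\le\frac{qb}6 .
$$

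Eq. (7) is therefore at most $V-b/2$. Since $b\ge\vartheta^l/q$, the claim follows. ∎

### D.3 Adding the target

Let $c=1/(4000q^3)$. Set $\eta_\chi=cp^{1-a}$ for the trivial character and $\eta_\chi=cn^{-a}$ for the other characters of $H$. Then $\eta_\chi\le\nu_\chi/2$ and $\sum_\chi\eta_\chi\le2cp^{1-a}$.

Define $K$ as $K^0$, with $B$ replaced by $\sum_\chi s_\chi(\nu_\chi-2\eta_\chi)\chi$. The eigenvalues of $K/n$ are the numbers $\nu_\chi-\eta_\chi$ and $\eta_\chi$. The vector $\mathbf 1$ has eigenvalue $cp^{1-a}$. The vector of parity signs has the larger eigenvalue $m_1/q-cp^{1-a}$.

For each $1\le l\le M$, the numbers $\nu_\chi-\eta_\chi$ include $\Theta(q^l)$ eigenvalues of size $\Theta(q^{-la})$. There are $n/2-1$ further eigenvalues equal to $cn^{-a}$. The remaining one, $cp^{1-a}$, lies between the extremes and shifts indices by at most one. This proves (a), with constants depending only on $a$.

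To compare the residuals of $K$ and $K^0$, let $\cos\varphi_\chi=1-2\eta_\chi/\nu_\chi$. Features for $K$ are obtained by leaving the even features unchanged and, in each odd feature, rotating coordinate $\chi$ by the angle $\varphi_\chi$ towards a new coordinate. Every odd feature moves by a distance of

$$
\Big(\sum_\chi2\nu_\chi(1-\cos\varphi_\chi)\Big)^{1/2}=2\Big(\sum_\chi\eta_\chi\Big)^{1/2}\le\sqrt{8cp^{1-a}} .
$$

By translation invariance, we may assume that the first pivot is even. Suppose that the current set $J$ is in stage $(l,j)$ and that $|J|<p$. Then $\vartheta^l\ge p^{1-a}$ and $V\le4q\vartheta^l$. By Lemma 11, before the perturbation, the distance from an odd feature to the span of the pivots is smaller than $\sqrt V$ by at least

$$
\frac{\vartheta^l/(5q)}{2\sqrt V}\ge\Big(\frac{p^{1-a}}{400q^3}\Big)^{1/2}>\sqrt{8cp^{1-a}} .
$$

So odd points still have residual less than $V$, and even residuals are unchanged. Every maximizer is therefore admissible. By induction, the first $p$ pivots are even. Lemma 2, applied to $\mathbf 1$ and the vector of parity signs, gives (b). ∎

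## Appendix E. Proof of Theorem 7

Write $f=\sum_\chi\hat f_\chi\chi$ for a function on the group. Its squared norm in the reproducing kernel Hilbert space is $\|f\|_K^2=\sum_\chi|\hat f_\chi|^2/\mu_\chi$.

Any $g$ vanishing on the pivots satisfies $|g(x)|^2\le v_p\|g\|_K^2$. Assume $r=r_p>0$. There is an $f$ vanishing on the pivots with $\|f\|_K=1$ and $\frac1n\sum_x|f(x)|^2=r$.

Let $\Lambda=\{\psi:\mu_\psi\ge r\}$ and $N=|\Lambda|\ge1$. For each $x$, the function $g_x=\sum_{\psi\in\Lambda}\overline{\psi(x)}\,\psi f$ vanishes on the pivots and equals $Nf(x)$ at $x$. So $N^2|f(x)|^2\le v_p\|g_x\|_K^2$. Averaging over $x$, and using the orthogonality of characters and Eq. (3),

$$
N^2r\le v_p\sum_{\psi\in\Lambda}\|\psi f\|_K^2\le\kappa v_p\sum_{\psi\in\Lambda}\Big(1+\frac r{\mu_\psi}\Big)\le2\kappa v_pN .
$$

This is the first claim.

Now let $c_1i^{-a}\le\mu_i\le c_2i^{-a}$ and $p<n$. If $N=n$, then $r\le\mu_n\le c_2p^{-a}$. Otherwise $\mu_{N+1}<r$, so $2N\ge(c_1/r)^{1/a}$. By homogeneity, $d(\gamma)=O(\gamma^{-1/a})$, and Eq. (2) gives $v_p=O(p^{1-a})$. Hence $r^{1-1/a}=O(p^{1-a})$, that is, $r=O(p^{-a})$. ∎

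## Appendix F. Proof of Theorem 8

Fix $\varepsilon$. Let $S=K(K+n\lambda I)^{-1}$ and $\ell=\log(1+R^2/\lambda)$, and define

$$
G=\|(I-S)z\|^2+\varepsilon^\top S\varepsilon,\qquad\Delta_t=n\lambda\,y^\top\big[(L_t+n\lambda I)^{-1}-(K+n\lambda I)^{-1}\big]y\ge0 .
$$

The resolvent identity gives $\hat z_K-\hat z_{L_t}=(I-S)g_t$ and $\Delta_t=y^\top(I-S)g_t$. Since $\mathbb EG/n$ is the bracket in the theorem, it suffices to find $t<p$ with $\|g_t\|^2\le\delta G$.

**The gap is controlled by the gradient.** Substituting $y=(K+n\lambda I)\alpha_t-g_t$ gives

$$
\Delta_t=n\lambda\,\alpha_t^\top E_t\alpha_t-g_t^\top(I-S)g_t ,
$$

and so $n\lambda\,\alpha_t^\top E_t\alpha_t\le\Delta_t+\|g_t\|^2$.

Now substitute $y=z+\varepsilon$ instead. We have $(I-S)E_t(I-S)\preccurlyeq(I-S)K(I-S)\preccurlyeq n\lambda S$. The Cauchy–Schwarz inequality then yields

$$
\Delta_t\le\|(I-S)z\|\,\|g_t\|+(\varepsilon^\top S\varepsilon)^{1/2}(\Delta_t+\|g_t\|^2)^{1/2}.
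$$

Bounding each product by half the sum of squares,

$$
\Delta_t\le G+2\|g_t\|^2.\tag{8}
$$

Since $\|z\|\le e^\ell\|(I-S)z\|$, we also have $\Delta_0=y^\top Sy\le2e^{2\ell}G$. If $G=0$, then $Ky=0$ and $g_0=0$, so we may assume $G>0$.

**Most steps make progress.** Let $\beta_t=1+u_t^\top(L_t+n\lambda I)^{-1}u_t$. The product of the $\beta_t$ is at most $\det(I+K/n\lambda)=e^{\Gamma(\lambda)}$. Call step $t$, with pivot $j$, *good* if $\beta_t\le e$ and $(E_t)_{jj}\le e\lambda d$. By Lemma 9, at most $2\Gamma(\lambda)$ steps are not good. The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ gives $\Gamma(\lambda)\le(1+\ell)d$.

At a good step, the Sherman–Morrison formula and $(g_t)_j^2\ge\|g_t\|^2/n$ give

$$
\Delta_t-\Delta_{t+1}=\frac{n\lambda\,(g_t)_j^2}{\beta_t\,(E_t)_{jj}}\ge\frac{\|g_t\|^2}{e^2d}.\tag{9}
$$

**Counting steps.** Suppose that $\|g_t\|^2>\delta G$ for all $t<p$. By Eqs. (8) and (9), a good step with $\Delta_t>2G$ multiplies $\Delta_t$ by at most $\exp(-1/(4e^2d))$. There are thus at most $8e^2d\ell+1$ such steps. By Eq. (9), there are at most $2e^2d/\delta$ good steps with $\Delta_t\le2G$. Altogether,

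$$
p\le2(1+\ell)d+8e^2d\ell+1+2e^2d/\delta<62d\ell+17d/\delta+2,
$$

which contradicts the assumption on $p$. ∎
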